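# The Price of Social Awareness in Uncoordinated Human-Machine Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown studied teams of selfish humans and benevolent machine schedulers that respond to an attack on a server. His machines are either naive and uncoordinated, or socially aware (they anticipate the humans' reaction) and centrally controlled. We bound the worst equilibrium of $m$ machines that are both aware and uncoordinated. On $n$ identical linear servers with full access and equal machines, the machine mass needed to guarantee an optimal response rises from $1$ to exactly $\min\{m,\,n-(n-1)/m\}$, out of $n$. With restricted access and degree-$d$ polynomial delays with nonnegative coefficients, the worst ratio to the optimum is exactly $(d+1)^{d+1}$, over all $m$ and attacks on several servers. If a job may occupy several servers, the worst ratio is $(1+o(1))(dm)^{d+1}$ as $m\to\infty$, and is $\Theta((d/\ln 2)^{d+1})$ already for two machines. These last lower bounds use strict equilibria, identical servers and one attacked server, in systems where naive machines would be exactly optimal.

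## I. Introduction

An autonomous scheduler that shares servers with people affects delay in two ways: through its own load, and through the choices that this load leads people to make. It seems natural to design schedulers that account for both effects.

Brown [1] examined two designs for responding to an attack. A *naive* machine minimizes total delay while treating everyone else's schedule as fixed. When all servers are available to everyone, a large enough mass of naive machines responds optimally to every attack, however many machines share that mass. Under access constraints they can be useless. In Brown's constrained example, a single *socially aware* machine, which predicts the human response, does somewhat better.

This suggests an improvement: make every machine aware, and continue to do without coordination. The machines would still share one objective, and each would now predict the effect of its actions correctly. We show that this forfeits the guarantees of [1], and we determine by how much. Throughout, delays are nonconstant polynomials of degree at most $d$ with nonnegative coefficients. As in [1], a guarantee must hold at every equilibrium.

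**Full access.** On $n$ identical linear servers with $n$ units of jobs, one unit of naive machine jobs secures the system. With $m$ equal aware machines, exactly $\min\{m,n-(n-1)/m\}$ units are needed.

**Restricted access.** When each job uses one server, aware machines lose at most a factor $(d+1)^{d+1}$. With many machines and several attacked servers this is tight, even relative to ignoring the attack.

**Jobs that use several servers.** Here the loss grows with the number of machines. Our main theorem determines it within a factor $e^{O(1/m)}$, uniformly in $d$. For affine delays it is $(1+o(1))m^2$.

**Local coordination.** If the machines can make small changes jointly, the dependence on $m$ disappears. The worst loss, again allowing jobs that use several servers, is still $\Theta((d/4)^{d+1})$.

Earlier efficiency bounds concern other kinds of machine. One aware machine is the leader in Stackelberg routing [2]–[4]. Its optimal policy is never worse than all-selfish behavior, which loses at most a factor $\Theta(d/\log d)$ [5]. On series-parallel networks, naive machines raise the all-selfish cost by at most a factor $1+d/2$ [6]. For naive machines and convex delays, centralized and decentralized control agree [7]. Work on several leaders treats equilibrium existence [8] or controllers that serve their own users [9]. We know of no earlier efficiency bound for several leaders who all minimize total delay while anticipating selfish followers.

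We use several known ideas. A leader may need a minimum mass to have any effect [10], which underlies our first theorem. The upper bound in our second theorem reduces to approximate selfish equilibria, analyzed for affine delays in [11]. Its layered example follows a standard pattern from load balancing [12]. Finally, coordinatewise minimization is known to stall on nonsmooth functions (see [13]). Our main theorem measures how costly this can be when the nonsmoothness comes from selfish users.

## II. Model

There are $n$ servers. Server $i$ has delay $\tau_i(x_i)$ under load $x_i$, where $\tau_i$ is a nonconstant polynomial of degree at most $d$ with nonnegative coefficients.

Jobs are infinitesimal and belong to $m$ machines and finitely many human classes. Each of these groups has a mass and a list of *options*. An option is a nonempty set of servers. A job loads every server in its option and incurs the sum of their delays. A system is *single-server* if every option has one element, as in [1].

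### A. Attacks

An attack is a vector $\alpha\ge0$ that replaces $\tau_i$ by $\tau_i^\alpha=\tau_i+\alpha_i$. The cost is
$$C^\alpha(x)=\sum_i x_i\tau^\alpha_i(x_i).$$
In [1] the cost is divided by the total mass, which changes no ratio, and only server 1 is attacked. In that case we treat $\alpha$ as a scalar. Our ratio upper bounds hold for all attack vectors. Only the example in Theorem 3.2 attacks more than one server.

### B. Naive and aware teams

Let $x^k$ be the load vector of machine $k$, let $z=\sum_kx^k$, and let $s$ be the human load. Humans use only options of least delay. Equivalently, $x=z+s$ satisfies
$$\tau^\alpha(x)\cdot(s'-s)\ge0\quad\text{for every feasible human load }s'. \tag{1}$$
As in [14], this says that $s$ minimizes $\Phi(z+s)$, where
$$\Phi(x)=\sum_i\int_0^{x_i}\tau_i^\alpha(t)\,dt.$$
Since $\Phi$ is strictly convex, the response $s(z)$ is unique and continuous in $z$. Put
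$$F(z)=C^\alpha(z+s(z)).$$

At a *naive equilibrium*, called a team equilibrium in [1], condition (1) holds and no machine can lower $C^\alpha$ with $s$ held fixed.

**Definition 2.1.** At an *aware equilibrium*, (1) holds and no machine can lower $F$ by changing its own schedule. The equilibrium is *strict* if every change of one machine's load raises $F$.

A global minimizer of $F$ is an aware equilibrium, so one always exists. For $m=1$ the definition gives the Stackelberg equilibrium of [1].

### C. Security benchmarks

Let $x^*$ minimize $C^\alpha$, and let the unresponsive schedule $x^{\rm b}$ minimize $C^0$. Following [1], a system has *strong emergent security* if, for every attack, all equilibria are optimal. It has *weak emergent security* if they always cost at most $C^\alpha(x^{\rm b})$.

All our examples have identical servers with $\tau_i(t)=t^d$. Without an attack, every aware equilibrium of such a system is optimal. Indeed, $C^0=(d+1)\Phi$, so $F(z)=\min_sC^0(z+s)$. At an aware equilibrium, each group therefore minimizes $C^0$ given the others. For a differentiable convex function on a product of convex sets, this implies global optimality. Thus the attack is responsible for all the inefficiency in our examples.

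## III. Contributions

### A. Awareness makes the security threshold depend on the number of machines

We begin in the setting of [1, Theorem 3.2]. There are $n\ge2$ servers with $\tau_i(t)=t$ and $n$ units of jobs. Each job may use any one server, and server 1 is attacked. For naive machines, a total machine mass $r\ge1$ gives strong emergent security for every $m$.

**Theorem 3.1.** *In this setting, suppose that $m$ aware machines each control mass $r/m$. The system has strong emergent security if and only if*
$$r\ \ge\ \min\Big\{m,\ n-\frac{n-1}{m}\Big\}.$$

All theorems are proved in the Appendix.

As $m$ grows, the required share of jobs rises from $1/n$ toward $1$. A naive machine moves jobs to the underused attacked server, even though humans then leave and cancel the move. Together, many such moves displace all the humans from that server and begin to help. An aware machine sees that its own move would be cancelled, so it has no reason to make it.

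### B. Under access constraints, awareness can be worse than ignoring the attack

The bad equilibria used for Theorem 3.1 rest on indifference. Access constraints allow bad equilibria that are strict.

**Theorem 3.2.** *In a single-server system, every aware equilibrium $x$ satisfies*
$$C^\alpha(x)\le(d+1)^{d+1}C^\alpha(x^*).$$
*Conversely, for every $\varepsilon>0$ there is a single-server system with identical delays $t^d$, an attack on several servers, and a strict aware equilibrium $x$ with*
$$C^\alpha(x)\ge\big((d+1)^{d+1}-\varepsilon\big)\,C^\alpha(x^{\rm b}).$$
*In this system, the fraction of jobs that are human and the fraction of servers that are attacked are both below $\varepsilon$.*

With linear delays, weak emergent security therefore fails by a factor approaching $4$. The upper bound is independent of $m$. That independence ends once some jobs use two servers.

**Example.** Let all delays be $t$, and attack server 1 with $\alpha=6$. A hub $h$ carries six units of jobs that have no other option. Machine $k$ has unit mass and may use a server $v_k$ or any of its own $m$ spare servers. One unit of humans chooses between $\{1\}$ and the pairs $\{v_k,h\}$.

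Put each machine on its $v_k$. The humans stay on server 1 with delay $7$, and the cost is $m+43$. If machine $k$ moves mass $\varepsilon$ to its spares, humans of mass $\varepsilon/3$ move to $\{v_k,h\}$. The cost rises by at least
$$(1-\tfrac{2\varepsilon}3)^2+(6+\tfrac\varepsilon3)^2+(1-\tfrac\varepsilon3)(7-\tfrac\varepsilon3)-44=\tfrac23\varepsilon^2 .$$
So the equilibrium is strict. Spreading the machines over their spares shows that $C^0(x^{\rm b})\le38$, and hence $C^\alpha(x^{\rm b})\le44$.

Each machine maintains congestion to keep the humans off the hub. All $m$ machines pay to prevent the same harm, although that harm can occur only once.

### C. The tight loss for $m$ aware machines

Let $\rho(m,d)$ be the supremum of $C^\alpha(x)/C^\alpha(x^*)$ over all systems with $m$ machines and degree at most $d$, all attacks, and all aware equilibria $x$. Options may have any size.

**Theorem 3.3.** *Suppose $d(m-1)\ge12$, and let $\theta=\big(\frac m{m-1}\big)^{1/d}-1$. Then*
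$$e^{-14/(m-1)}\,\theta^{-(d+1)}\ \le\ \rho(m,d)\ \le\ e^{6/(m-1)}\,\theta^{-(d+1)} .$$
*The lower bound is approached by strict equilibria of systems with identical delays $t^d$, one human class and one attacked server. In these systems:*

1. *the bad equilibrium costs more than $\frac{d(m-1)}2\,C^\alpha(x^{\rm b})$;*
2. *every naive equilibrium is optimal, as is the equilibrium obtained by making all jobs selfish.*

Adding machines of mass zero shows that $\rho$ is nondecreasing in $m$, so the finitely many remaining pairs with $m\ge2$ have bounded loss. In particular,
$$\rho(m,d)=(1+o(1))(dm)^{d+1}\quad(m\to\infty,\ d\text{ fixed}),$$
$$\rho(2,d)=\Theta\big((d/\ln2)^{d+1}\big).$$
For comparison, $\rho(1,d)=O(d/\log d)$ by [5], since one machine can reproduce the all-selfish equilibrium. Dividing control between two machines with the same objective thus turns a sublinear loss into a superexponential one.

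### D. Coordinating small changes is not enough

One remedy is to let the machines test small changes together, as in a local search for the Stackelberg schedule. They then stop only at local minimizers of $F$ on the set of feasible joint loads $z$.

**Theorem 3.4.** *In any system, every local minimizer $z$ of $F$ satisfies*
$$F(z)\le2\Big(\frac{d+8}4\Big)^{d+1}C^\alpha(x^*).$$
*There are systems with identical delays $t^d$, options of several servers and one attacked server that have strict local minimizers whose ratio $F(z)/C^\alpha(x^*)$ approaches at least*
$$\Big(\frac{(d+2)^2}{4(d+1)}\Big)^{d+1}\ \ge\ \Big(\frac{d+3}4\Big)^{d+1}.$$

The two bounds differ by a factor of at most $2e^5$ for all $d$. For quartic delays, a locally optimal Stackelberg schedule can cost more than $18$ times the optimum, while all-selfish behavior costs at most about $2.15$ times the optimum [5].

## IV. Conclusion

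The independence from the number of machines in [1] relies on the machines being naive. Naive machines minimize a smooth convex function, so their separate best responses form a joint best response. Anticipating humans can destroy both smoothness and convexity, and Theorems 3.1–3.4 quantify the resulting loss.

These results concern the worst equilibrium. The best aware equilibrium is still the Stackelberg optimum, so a designer who adds awareness also needs a way to select among equilibria. We leave open the tight single-server bound when only one server is attacked, and the growth rate in $m$ when options have at most two servers.

## Appendix

In the ratio upper bounds we absorb the attack into the delays and write $\tau$ and $C$ for $\tau^\alpha$ and $C^\alpha$. We write an optimal load as $y=y^0+\sum_{k=1}^m y^k$, where $y^0$ is its human part.

For $\lambda\ge2$, the quantity $\lambda^{p+1}/(p+1)$ is nondecreasing in the integer $p\ge0$. Applying Young's inequality
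$$a^p\lambda b\le\frac p{p+1}a^{p+1}+\frac{(\lambda b)^{p+1}}{p+1}$$
to each monomial therefore gives
$$\lambda\,\tau(x)\cdot y\le\frac d{d+1}C(x)+\frac{\lambda^{d+1}}{d+1}C(y)\qquad(\lambda\ge2). \tag{2}$$

**Lemma A.1.** *In a single-server system, let a machine move mass $\varepsilon>0$ from server $i$ to server $j$. Let $x,x'$ be the total loads before and after, including the human response, and let $T,T'$ be the corresponding attacked delays. Then:*

*(a) $\sum_e(x'_e-x_e)^+=\sum_e(x_e-x'_e)^+\le\varepsilon$.*

*(b) If $x'_e>x_e$ then $T'_e\le T'_j$. If $x'_e<x_e$ then $T'_e\ge T'_i$.*

*(c) If $T_i>T_j$ then $x'\ne x$.*

*Proof.* Decompose each human class's change into transfers $e\to f$, from servers where its load falls to servers where its load rises. Every transfer has $T_e\le T_f$ and $T'_f\le T'_e$. Hence $T'_f-T_f\le T'_e-T_e$.

Delays are strictly increasing, so no transfer enters $U=\{e:x'_e>x_e\}$ from outside. Thus $U$ gains at most $\varepsilon$. Total load is conserved, which gives (a).

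No transfer enters $\{e\in U:T'_e>T'_j\}$, and this set omits $j$. It cannot gain load, so it is empty. Likewise, no transfer leaves $\{e:x'_e<x_e,\ T'_e<T'_i\}$, and this set omits $i$, so it is empty. This gives (b).

If $x'=x$, every transfer joins servers of equal delay. When $T_i>T_j$, the set $\{e:T_e\ge T_i\}$ then loses mass $\varepsilon$, a contradiction. ∎

### Proof of Theorem 3.1

Let $h=n-r$ be the human mass. Every schedule costs at least $g(x_1)$, where
$$g(t)=t^2+\alpha t+\frac{(n-t)^2}{n-1},$$
with equality when $x_2=\dots=x_n$. Put
$$t^*=1-\frac{\alpha(n-1)}{2n},\qquad\nu=1-\frac{\alpha(n-1)}n .$$
The function $g$ is strictly convex, with minimizer $t^*$ on the real line. If $x_1>\nu$, then server 1 is slower than the least loaded other server, so it carries no humans.

*Necessity.* Below the threshold, $r/m<1$ and $n-mh<1$. Choose $\alpha>0$ with $\nu\ge\max\{r/m,n-mh\}$, and put $u=\max\{0,\nu-h\}$. Let each machine place $u/m$ on server 1 and spread the rest evenly over the other servers. Since $u\le\nu$ and $r-u\le n-\nu$, the humans equalize all delays. Thus $x_1=\nu$, and the cost $g(\nu)$ exceeds the optimum $g(t^*)$.

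After a unilateral deviation, the machine load on server 1 is at most $u+(r-u)/m$. If $u=0$, this is $r/m\le\nu$. Otherwise it is $\nu-h+(n-\nu)/m\le\nu$. A total load above $\nu$ would contain no humans, so the new total load on server 1 is at most $\nu$. The new cost is therefore at least $g(\nu)$, and we have a suboptimal aware equilibrium.

*Sufficiency.* At or above the threshold, $r\ge1$. Let $x$ be an aware equilibrium. By Lemma A.1(a), a server that is not among the fastest carries no humans before or after a sufficiently small move.

Suppose $x_i>x_j$ for some $i,j>1$. Then server $i$ carries only machine jobs. Moving a small mass $\varepsilon$ from $i$ to $j$ lowers $x_i$ by exactly $\varepsilon$, saving $2x_i\varepsilon-\varepsilon^2$. By Lemma A.1, the displaced load lands on servers with delay at most $x_j+\varepsilon$. Marginal cost is at most twice the delay, so the added cost is at most $2(x_j+\varepsilon)\varepsilon$. The move is an improvement, a contradiction. Hence $x_2=\dots=x_n$.

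Consequently, a deviation that changes $x_1$ by $\pm\varepsilon$ and all other loads by $O(\varepsilon)$ changes the cost by $\pm\varepsilon g'(x_1)+O(\varepsilon^2)$.

If $x_1>\max\{t^*,0\}$, server 1 is not among the fastest, and moving $\varepsilon$ off it is an improvement.

Suppose instead that $x_1<t^*$. Since $x_1<1\le r$, some machine has load outside server 1. It suffices to find a deviation that raises $x_1$ by $\varepsilon$ and changes the other loads by $O(\varepsilon)$.

If $x_1\ne\nu$, either all humans or none use server 1, both before and after a small move. Moving $\varepsilon$ to server 1 then works.

If $x_1=\nu$, let $s_1\le\min\{h,\nu\}$ be the human load on server 1. We claim that
$$r>\nu+(m-1)s_1 .$$
If $r\ge m$, this follows from $s_1\le\nu<1$. Otherwise $mh\le n-1$, so $r=n-h\ge1+(m-1)h$, and the claim again follows.

The machine mass outside server 1 is therefore $r-\nu+s_1>ms_1$, and some machine has more than $s_1$ there. When it moves $s_1$ to server 1, the humans take the vacated places and no load changes. Moving a further $\varepsilon$ makes the machine load on server 1 equal to $\nu+\varepsilon$. By Lemma A.1(a), this is the required deviation.

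Thus $x_1=\max\{t^*,0\}$, and $x$ is optimal. ∎

### Proof of Theorem 3.2

*Upper bound.* Suppose that a machine uses $i$, can access $j$, and $T_i>(d+1)T_j$. Let it move $\varepsilon$ from $i$ to $j$. By Lemma A.1(c), $\varepsilon'=\sum_e(x'_e-x_e)^+$ is positive.

The derivative of $t\tau_e(t)$ lies between $\tau_e(t)$ and $(d+1)\tau_e(t)$. By Lemma A.1(b), the cost therefore changes by at most
$$\varepsilon'\big((d+1)T'_j-T'_i\big).$$
This is negative for small $\varepsilon$, a contradiction.

So every job's delay is within a factor $d+1$ of that of any server available to it. Hence $C(x)\le(d+1)\,\tau(x)\cdot y$. Inequality (2) with $\lambda=d+1$ gives the bound.

*Lower bound.* Choose a rational $q>1$ with $q^d<d+1$, and an integer $K$ with
$$\frac{d+1}{q^d}>1+\frac{2d}{K^d}. \tag{3}$$
There are levels $\ell=0,\dots,N$. Level $\ell$ has $Mq^{(d+1)\ell}$ servers, where $M$ is chosen to make these numbers integers. Each server of level $\ell$ is the home of one machine of mass $\lambda_\ell=q^{-\ell}$. If $\ell<N$, that machine may also use any server of level $\ell+1$.

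For each $\ell<N$, add a human class of mass $\lambda_\ell$. It may use any server of level $\ell$, or any of $K$ additional servers reserved for it. Attack each of these $K$ servers with strength $\lambda_\ell^d(1-K^{-d})$.

Put all machines at home, and spread each human class evenly over its attacked servers. All options of class $\ell$ then have delay $\lambda_\ell^d$, so (1) holds. Each level costs $M$.

Suppose a machine of level $\ell$ moves mass $t>0$ to level $\ell+1$, and write $\lambda=\lambda_\ell$. Class $\ell$ sends to its home server the mass $u\in(0,t)$ that solves
$$(\lambda-t+u)^d=\lambda^d-a,\qquad a=\frac{\lambda^d-(\lambda-u)^d}{K^d}\le\frac{d\lambda^{d-1}t}{K^d}.$$
No other class wants to move. The saving on the home server and the $K$ attacked servers is
$$2\lambda^{d+1}-(2\lambda-t)(\lambda^d-a)\le t\lambda^d\Big(1+\frac{2d}{K^d}\Big).$$
By convexity, the cost of level $\ell+1$ rises by at least $(d+1)(\lambda/q)^dt$. By (3), the equilibrium is strict.

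For comparison, spread every machine of level $\ell<N$ evenly over level $\ell+1$. This empties level $0$, multiplies the loads on levels $1,\dots,N-1$ by $q^{-d}$, and at most doubles those on level $N$. Without the attack, the humans on their reserved servers cost at most $N$. The attack adds at most $N$ to the cost of any schedule. Hence
$$\frac{C^\alpha(x)}{C^\alpha(x^{\rm b})}\ge\frac{(N+1)M}{NMq^{-d(d+1)}+2^{d+1}M+2N}.$$
Take $q^d$ close to $d+1$, then $N$ large, then $M$ large. The last step also makes the human and attacked fractions arbitrarily small. ∎

### Proof of Theorem 3.3

Put $D=d(m-1)$. Bernoulli's inequality gives $\theta\le1/D\le1/12$.

**Lemma A.2.** *For nonnegative vectors $z,w$ and $0<\theta\le1/2$,*
$$(d+1)\big[\Phi(z+w)-\Phi(z)\big]\le\big((1+\theta)^d-1\big)C(z)+(1+1/\theta)^dC(w).$$

*Proof.* It suffices to treat one server with delay $t^p$, where $0\le p\le d$, and $w>0$. Both sides are then homogeneous of degree $p+1$.

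If $w\le z$, scale so that $z=1$. The left side is at most $(1+w)^{d+1}-1$. Write $1+w$ as the convex combination of $1+\theta$ and $w(1+\theta)/\theta$ with weights $1/(1+\theta)$ and $\theta/(1+\theta)$. Convexity gives
$$(1+w)^{d+1}\le(1+\theta)^d+(1+1/\theta)^dw^{d+1},$$
and $w^{d+1}\le w^{p+1}$.

If $w>z$, scale so that $w=1$. The left side is at most
$$(d+1)\int_1^2t^d\,dt=2^{d+1}-1\le3^d\le(1+1/\theta)^d.\qquad∎$$

**Upper bound.** Let $x=s+\sum_kx^k$ be an aware equilibrium. For each $k$, put
$$z^k=\sum_{l\ne k}x^l,\qquad w^k=y^0+(1+1/d)\,y^k .$$
Let $x'$ be the total load after machine $k$ deviates to $y^k$ and the humans respond. The human load $(s+dy^0)/(d+1)$ is feasible. Since the response minimizes the convex function $\Phi$,
$$(d+1)\Phi(x')\le(d+1)\,\Phi\Big(z^k+y^k+\frac{s+dy^0}{d+1}\Big)\le\Phi(z^k+s)+d\,\Phi(z^k+w^k).$$

The polynomial $R=(d+1)\Phi-C$ has nonnegative coefficients, and $x'\ge z^k$. Hence $R(x')\ge R(z^k)$. The equilibrium condition now gives
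$$C(x)\le C(x')\le C(z^k)+\big[\Phi(z^k+s)-\Phi(z^k)\big]+d\big[\Phi(z^k+w^k)-\Phi(z^k)\big].$$
The first two terms on the right are at most $\tau(x)\cdot z^k$ and $\tau(x)\cdot s$, respectively. Therefore
$$\tau(x)\cdot x^k\le d\big[\Phi(z^k+w^k)-\Phi(z^k)\big]. \tag{4}$$

Let $Q=\sum_k\tau(x)\cdot x^k$ be the total delay of machine jobs. Then $\sum_kC(z^k)\le(m-1)Q$. Also,
$$\sum_kC(w^k)\le\max\{m,4\}\,C(y).$$
To see this, fix a server $i$ and its load $y_i$. Its contribution to the left side is convex in $(y_i^0,\dots,y_i^m)$, so it is largest when one coordinate equals $y_i$. The human coordinate gives a factor $m$. A machine coordinate gives a factor of at most $(1+1/d)^{d+1}\le4$.

Sum (4) over $k$ and apply Lemma A.2, using $(1+\theta)^d=m/(m-1)$:
$$(d+1)Q\le dQ+\frac{dm\max\{m,4\}}{m-1}\,\theta^{-d}C(y).$$
Since $d\le1/((m-1)\theta)$, we obtain $Q\le\kappa\,\theta^{-(d+1)}C(y)$, where
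$$\kappa=\Big(\frac m{m-1}\Big)^2\max\Big\{1,\frac4m\Big\}\le e^{3/(m-1)} .$$

For the human jobs, (1) and (2) with $\lambda=1/\theta$ give
$$\tau(x)\cdot s\le\tau(x)\cdot y\le\theta C(x)+\theta^{-d}C(y).$$
Adding the two bounds yields
$$\frac{C(x)}{C(y)}\le\frac{\kappa+\theta}{1-\theta}\,\theta^{-(d+1)}\le\kappa e^{3\theta}\theta^{-(d+1)}\le e^{6/(m-1)}\theta^{-(d+1)} .$$

**Construction.** Define
$$\varphi=\frac d{d+3},\qquad\eta=\frac{\theta}{1-3/(dD)},\qquad\delta=\frac\eta\varphi,\qquad\beta=1+(m-1)\varphi .$$
Then $\eta\le4/(3D)$, $\delta\le4/9$, and $\beta\delta=\eta(m+3/d)$. We need two inequalities:
$$\gamma:=\frac2d-\frac1{D\varphi^2}>0, \tag{5}$$
$$(m-1)(1+\eta)^{d+1}>m+\beta\delta. \tag{6}$$

Inequality (5) says that $(d+3)^2<2dD$. This follows from $D\ge12$ when $d\le12$, and from $D\ge d$ when $d\ge12$. For (6), convexity gives
$$(m-1)(1+\eta)^d\ge m+D(\eta-\theta)=m+3\eta/d ,$$
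and we multiply by $1+\eta$.

Let $L$ be a large multiple of $d+3$. The system has server 1, disjoint blocks $B_1,\dots,B_m$ of $L$ servers each, and one spare server per machine. All delays are $t^d$.

- Machine $k$ has mass $1$. Its two options are the whole block $B_k$ and its spare server.
- The humans have mass $\delta$. They may use $\{1\}$ or an option of *type $k$*, for any $k$. Such an option consists of all of $B_k$ and any $\varphi L$ servers from each other block, so it has $\beta L$ servers.
- Server 1 is attacked with $\alpha=\beta L-\delta^d$.

Put every machine on its block and all humans on server 1. Every human option then has delay $\beta L$, so (1) holds. The cost is $L(m+\beta\delta)$.

**The equilibrium is strict.** Let machine $k$ move mass $\varepsilon\in(0,1]$ to its spare. Suppose human mass $u\in[0,\delta]$ spreads uniformly over the options of type $k$. Their delay then exceeds that of server 1 by
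$$G(u)=L(1-\varepsilon+u)^d+(m-1)\varphi L(1+\varphi u)^d-\alpha-(\delta-u)^d .$$
The function $G$ is strictly increasing, and $G(0)<0$. Let $u$ be its root, or let $u=\delta$ if $G(\delta)<0$. In both cases $u<\varepsilon$, because $G(\varepsilon)>0$ whenever $\varepsilon\le\delta$.

Servers in $B_k$ are then faster than those in the other blocks, so options of other types are slower than those of type $k$. This schedule is therefore the human response.

*Case 1: $G(\delta)<0$.* The other blocks alone cost $(m-1)L(1+\eta)^{d+1}$. By (6), the cost has risen.

*Case 2: $G(u)=0$.* Put
$$a=1-(1-\varepsilon+u)^d>0,\qquad b=(1+\varphi u)^d-1,\qquad c=\frac{\delta^d-(\delta-u)^d}L .$$
The equation $G(u)=0$ reads $a=(m-1)\varphi b+c$. Since $b\ge d\varphi u$ and $0\le c\le du/L$,
$$u\le\frac a{D\varphi^2},\qquad c\le\frac{da}{D\varphi^2L}.$$
Apply $1-t^d\ge dt^d(1-t)$ with $t=1-\varepsilon+u\in[0,1]$. This gives $(1-a)(\varepsilon-u)\le a/d$, and hence
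$$\varepsilon(1-a)\le\frac ad+\frac a{D\varphi^2}.$$

All humans now have delay $(\beta-c)L$. Ignoring the cost of the spare, the change in cost divided by $L$ is at least
$$\begin{aligned}
(1-\varepsilon)(1-a)-1+(m-1)b-\delta c
&=\frac{3a}d-\varepsilon(1-a)-c\Big(\frac1\varphi+\delta\Big)\\
&\ge a\Big(\gamma-\frac{d(1/\varphi+\delta)}{D\varphi^2L}\Big).
\end{aligned}$$
The last bracket does not depend on $\varepsilon$. By (5), it is positive for large $L$.

**The loss.** Put all machines on their spares, and spread the humans uniformly over all block options. Each block server gets load
$$\sigma=\frac{\beta\delta}m=\theta\,\frac{1+3/(dm)}{1-3/(dD)}\le\theta\exp\Big(\frac3{dm}+\frac4{dD}\Big)\le\theta e^{7/D}.$$
This schedule costs $m+mL\sigma^{d+1}$, while the equilibrium costs more than $mL$. Letting $L\to\infty$ gives
$$\rho(m,d)\ge\sigma^{-(d+1)}\ge e^{-14/(m-1)}\theta^{-(d+1)} .$$

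For statement 1, put the machines on their spares and the humans on server 1. This shows $C^0(x^{\rm b})\le m+\delta^{d+1}$. The attack adds at most $\alpha\delta$, so $C^\alpha(x^{\rm b})\le m+\beta\delta L$. As $L\to\infty$, the ratio of the equilibrium cost to this bound tends to $1+1/\sigma$. Since $\sigma\le\frac54\eta\le\frac5{3D}$, the limit exceeds $D/2$.

For statement 2, note that marginal cost is $d+1$ times delay on every unattacked server. In a naive or all-selfish equilibrium, the jobs of machine $k$ therefore use $B_k$ only if its total delay is at most that of the spare, which is at most $1$. In a block without such jobs, all loads are at most $\delta$. Hence every human block option has delay at most $m+\beta L\delta^d$.

Since $\delta<1/2$, we have $(d+1)\delta^d<1$. For large $L$, the marginal cost of every human block option is thus below $\alpha$. Server 1 is unused, and every group uses only options of least marginal cost. By convexity, the equilibrium is optimal. ∎

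### Proof of Theorem 3.4

*Upper bound.* Let $x=z+s$, where $z$ is a local minimizer and $s=s(z)$. Put $\bar y=y-y^0$ and $v=\bar y-z$. For small $t>0$, let $x+\Delta$ be the total load induced by $z+tv$. Write
$$\tau_i(x_i+\Delta_i)-\tau_i(x_i)=c_i\Delta_i,$$
taking $c_i=\tau_i'(x_i)$ if $\Delta_i=0$. Then $c_i\ge0$. By continuity of the response, $\Delta\to0$ and $c_i\to\tau'_i(x_i)$ as $t\to0$.

The human load changes by $\Delta-tv$. Condition (1) at the two schedules gives
$$\tau(x+\Delta)\cdot(\Delta-tv)\le0,\qquad\sum_ic_i\Delta_i(\Delta_i-tv_i)\le0 .$$
Using local minimality, then these two inequalities, and then completing the square, we get
$$\begin{aligned}
0&\le C(x+\Delta)-C(x)=\tau(x+\Delta)\cdot\Delta+\sum_ic_ix_i\Delta_i\\
&\le t\,\tau(x+\Delta)\cdot v+\sum_ic_i\Delta_i\Big(x_i+v_i-\frac{\Delta_i}t\Big)\\
&\le t\Big[\tau(x+\Delta)\cdot v+\frac14\sum_ic_i(x_i+v_i)^2\Big].
\end{aligned}$$
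Since $x+v=s+\bar y$, dividing by $t$ and letting $t\to0$ gives
$$\tau(x)\cdot z\le\tau(x)\cdot\bar y+\frac14\sum_i\tau_i'(x_i)(s_i+\bar y_i)^2 .$$

Let $\omega=4/(d+8)$. We use three facts:

- $(s_i+\bar y_i)^2\le(1+\omega)(s_i^2+\bar y_i^2/\omega)$;
- $\tau'_i(x_i)s_i^2\le d\,\tau_i(x_i)s_i$;
- $\tau(x)\cdot s\le\tau(x)\cdot y^0$.

Together they give $C(x)\le\sum_iE_i$, where
$$E_i=\tau_i(x_i)y_i+\frac{1+\omega}4\Big(d\,\tau_i(x_i)y^0_i+\frac{\tau'_i(x_i)\bar y_i^2}\omega\Big).$$

The expression $E_i$ is linear in $\tau_i$, so consider a monomial of degree $p$ with coefficient $1$. By continuity we may assume $x_i>0$. Put $\xi=y_i/(\omega x_i)$. Since $\omega\big(1+(1+\omega)d/4\big)\le1$, we have $E_i\le x_i^{p+1}\xi^q$, where $q=2$ if $p\ge1$ and $\xi>1$, and $q=1$ otherwise. In both cases $1\le q\le p+1$, so Young's inequality gives
$$\xi^q\le\frac d{d+1}+\frac{2\,\xi^{p+1}}{p+1}.$$
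Because $1/\omega\ge2$, summing over monomials and servers as in (2) yields
$$C(x)\le\frac d{d+1}C(x)+\frac{2\,\omega^{-(d+1)}}{d+1}C(y).$$
This is the claimed bound.

*Lower bound.* Let $\varphi=d/(2(d+1))$, and choose a rational $a>4(d+1)/d^2$. Then
$$d(1+\varphi a)-(d+1)(1+\varphi^2a)=\frac{ad^2}{4(d+1)}-1>0. \tag{7}$$
Take a large integer $L$ for which $aL$ and $\varphi aL$ are integers, and put $\delta=1/L$. There are disjoint blocks $A$ and $B$ of $L$ and $aL$ servers, a spare server, and server 1. All delays are $t^d$.

- One unit of machine jobs chooses between $A$ and the spare.
- One unit of humans chooses between $B$ and the subsets of $A\cup B$ of size $aL+1$.
- A human class of mass $\delta$ chooses between $\{1\}$ and the sets consisting of $A$ and any $\varphi aL$ servers of $B$.

Attack server 1 with $\alpha=L(1+\varphi a)-\delta^d$. Place the three groups on $A$, $B$ and $\{1\}$, respectively. Condition (1) holds, and the cost is at least $(1+a)L$.

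Now move a small machine mass $\varepsilon$ to the spare. The unit human class still strictly prefers $B$. The small class spreads mass $u$ uniformly over its block options, where
$$L(1-\varepsilon+u)^d+\varphi aL(1+\varphi u)^d=\alpha+(\delta-u)^d .$$
By the implicit function theorem,
$$u=\frac{\varepsilon}{1+\varphi^2a+\delta^{d-1}/L}+O(\varepsilon^2).$$
The new cost is
$$L(1-\varepsilon+u)^{d+1}+aL(1+\varphi u)^{d+1}+\alpha(\delta-u)+(\delta-u)^{d+1}+\varepsilon^{d+1}.$$
It exceeds the old cost by
$$d\big(L(1+\varphi a)-\delta^d\big)u-(d+1)L\varepsilon+O(\varepsilon^2).$$
By (7), the coefficient of $\varepsilon$ is positive once $L$ is large. The machine load is therefore a strict local minimizer.

For comparison, put the machine jobs on the spare and keep the small class on server 1. Spread the unit human class uniformly over the subsets of size $aL+1$. This schedule costs
$$(1+a)L\Big(\frac a{1+a}\Big)^{d+1}+O(1).$$
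As $L\to\infty$, the ratio is therefore at least $(1+1/a)^{d+1}-o(1)$. Letting $a$ decrease to $4(d+1)/d^2$ gives $1+1/a\to(d+2)^2/(4(d+1))$. ∎
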